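# ON THE OPTIMALITY BALL OF THE GAUSS–NEWTON METHOD UNDER HÄUSSLER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilocal theorems for the Gauss–Newton method (GNM) produce a stationary point of a least squares problem. We ask on which ball this point is a minimizer. Suppose that, on a Euclidean ball of radius $\rho$, the Jacobian has constant rank and normalized Lipschitz and center–Lipschitz constants $\gamma$ and $\gamma_0$, and that Häußler's residual condition holds with constant $\eta<1$. If $(\gamma+\gamma_0)\rho\le1$, then every stationary point in the ball is a minimizer over the whole ball. This radius is exact for every $\eta\in(0,1)$. With the center–Lipschitz condition alone and $\gamma_0\rho<1$, the conclusion holds after a boundary layer of relative width at most $2\gamma_0^2\rho^2$ is removed. For injective Jacobians, the optimal radius for uniqueness of the stationary point is $\max\{1/\gamma,\sqrt{1-\eta}/\gamma_0\}$, up to absolute factors.

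*Mathematics Subject Classification.* 65H10, 65K05, 49M15, 90C26.

*Key words and phrases.* Gauss–Newton method, global minimizer, constant rank, center–Lipschitz condition, Moore–Penrose pseudoinverse.

## 1. Introduction

Let $F$ be a continuously differentiable map from a closed ball $\overline U=\overline U(x_0,\rho)\subset\mathbb R^l$ into $\mathbb R^m$, with Jacobian $\mathcal J$. All spaces are Euclidean, and $U(x_0,\rho)$ denotes the open ball. The least squares problem

$$\text{minimize }\ \|F(x)\|^2,\qquad x\in\overline U,\tag{1.1}$$

is commonly treated by the Gauss–Newton method (GNM) in the form of Ben–Israel [2]:

$$x_{n+1}=x_n-\mathcal J^+(x_n)F(x_n)\qquad(n\ge0).\tag{1.2}$$

Here $\mathcal J^+$ is the Moore–Penrose pseudoinverse. We split $F$ into its tangential and normal parts,

$$\mathcal T(x)=\mathcal J(x)\mathcal J^+(x)F(x),\qquad\mathcal R(x)=F(x)-\mathcal T(x),$$

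and call $x$ *stationary* if $\mathcal T(x)=0$, or equivalently $\mathcal J^+(x)F(x)=0$.

Argyros and Hilout [1] analyze (GNM) under the following conditions, required for all $x,y\in\overline U$, where $0<\gamma_0\le\gamma$ and $0\le\eta<1$:

- **(H1)** $\operatorname{rank}\mathcal J(x)\le r=\operatorname{rank}\mathcal J(x_0)$, $r\ge1$, and $\|\mathcal J^+(x_0)\|\le\beta_0$;
- **(H2)** $\beta_0\|\mathcal J(x)-\mathcal J(x_0)\|\le\gamma_0\|x-x_0\|$;
- **(H3)** $\|\mathcal J^+(y)\mathcal R(x)\|\le\eta\|x-y\|$;
- **(H4)** $\beta_0\|\mathcal J(x)-\mathcal J(y)\|\le\gamma\|x-y\|$.

Condition (H3) is the residual condition of Häußler's theorem [8]. That theorem, and its refinements in [1], [7], [9], [10], show that (GNM) converges to a stationary point when the first step is short enough. They do not say whether this point solves (1.1). Uniqueness is asserted in [1, Theorem 2.4] only when $r=l$ and the residual vanishes. We ask:

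*Up to which radius $\rho$ do (H1)–(H4) force a stationary point to solve (1.1)?*

For injective Jacobians, the relation between the curvature of the image, the rate of (GNM) and local minimality is classical [13], and uniqueness balls are known for small residuals [6]. Chavent [4] excludes spurious minima by bounding the curvature and deflection of the images of segments, together with the distance to the data. Cayci [3] uses geodesic convexity on the image manifold to study the Gauss–Newton flow for neural networks. The closest result to ours is Polyak's convexity principle [12]: if $\mathcal J(x_0)$ is surjective, the image of a ball of radius less than $1/(2\gamma)$ is convex. In that case $\mathcal R\equiv0$.

Our results place no bound on the size of the residual or on the condition number of $\mathcal J$.

(a) In arbitrary rank, the answer is exactly $\rho=1/(\gamma+\gamma_0)$, for every $\eta\in(0,1)$. Within this radius we also obtain a computable bound on the optimality gap at every point. On any larger ball, (GNM) can converge to a point with nonzero residual although a zero of $F$ lies nearer to $x_0$.

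(b) If (H4) is dropped and $\omega=\gamma_0\rho<1$, the same optimality estimates hold on the concentric ball of radius $\rho(1-\omega^2)/(1+\omega^2)$. The order $\omega^2$ of the relative loss cannot be improved.

(c) If $r=l$, the optimal radius for uniqueness of the stationary point is $\max\{1/\gamma,\sqrt{1-\eta}/\gamma_0\}$, up to absolute factors.

The positive results are proved in Section 2. Applications, and the examples that establish sharpness, are given in Section 3.

## 2. Global Optimality Analysis of (GNM)

Throughout this section we assume (H1)–(H3) and $\omega=\gamma_0\rho<1$, except in Proposition 2.7. In the proofs we take $x_0=0$ and $\beta_0=1$. This is achieved by a translation and by multiplying $F$ by $\beta_0$, which changes none of $\gamma,\gamma_0,\eta$.

Let $Q$ be the orthogonal projector onto $\ker\mathcal J(x_0)$, and put $\Phi(x)=(F(x),Qx)$. Then $\|\Phi'(x_0)w\|\ge\|w\|$ and $\|\Phi'(x)-\Phi'(x_0)\|\le\omega$. Hence, on $\overline U$,

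$$\|\Phi'(x)w\|\ge(1-\omega)\|w\|,\qquad\|\Phi(x)-\Phi(y)\|\ge(1-\omega)\|x-y\|.\tag{2.1}$$

In particular, $\mathcal J(x)$ is injective on the $r$–dimensional space $\ker Q$. By (H1), it has rank $r$ and maps $\ker Q$ onto its range. Consequently $\mathcal J^+$ and $\mathcal T$ are continuous on $\overline U$.

Since $F$ is only $C^1$, there is no geodesic equation on its image. We use a variant of the classical device of broken geodesics [11, §16].

**Definition 2.1.** *Let $\rho'<\rho$. An $N$–chain from $a$ to $b$ is a sequence $y_0=a,y_1,\dots,y_N=b$ in $\overline U(x_0,\rho')$. Its energy is*

$$\mathcal E=N\sum_{k=0}^{N-1}\|\Phi(y_{k+1})-\Phi(y_k)\|^2.$$

*A chain is minimal if it has the least energy for the given $a,b,N,\rho'$.*

Minimal chains exist by compactness.

Condition (H3) measures distances in the domain. The first lemma transfers it to the image without introducing a condition number.

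**Lemma 2.2.** *Let $\rho'<\rho$ and $\eta'\in(\eta,1)$. There is $\delta>0$ such that, for $x,y\in\overline U(x_0,\rho')$ with $\|x-y\|\le\delta$,*

$$\|F(y)\|^2\ge\|F(x)\|^2+2\langle\mathcal T(x),F(y)-F(x)\rangle+(1-\eta')\|F(y)-F(x)\|^2.\tag{2.2}$$

*Proof.* After expanding $\|F(y)\|^2$, it suffices to prove

$$2\,|\langle\mathcal R(x),F(y)-F(x)\rangle|\le\eta'\,\|F(y)-F(x)\|^2.\tag{2.3}$$

Take $3\delta<\rho-\rho'$. Below, $o(1)$ tends to zero with $\delta$, uniformly in $x$ and $y$. Put $A=\mathcal J(x)$, $V=(\ker A)^\perp$ and $e=\|y-x\|>0$. Write $y-x=p+q$ with $p\in V$ and $q\in\ker A$.

We first move $y$ along its fibre into $x+V$. For $s\in[0,1]$, consider the map

$$h\longmapsto h-A^+\big(F(x+h+sq)-F(y)\big),\qquad h\in V,\quad\|h\|\le2e.$$

Its values lie within $o(1)e$ of $p$, and its derivative is $o(1)$. So it has a unique fixed point $h(s)$, which is $C^1$ in $s$ by the implicit function theorem, and $h(1)=p$.

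Along $c(s)=x+h(s)+sq$ we have $A^+\mathcal J(c)c'=0$. The matrix $A^+\mathcal J(c)$ is injective on $V$, so it has rank $r$ and the same kernel as $\mathcal J(c)$. Thus $F$ is constant along $c$. With $h_0=h(0)\in V$, we obtain $F(y)=F(x+h_0)$.

Let $M$ be the restriction of $A^TA$ to $V$. It is positive definite, uniformly in $x$. For $t\ge0$, set $h_t=\exp(-tM^{-1})h_0$. Then $\|h_t\|\le\|h_0\|$, $h_t\to0$, and $\frac d{dt}\|Ah_t\|^2=-2\|h_t\|^2$. Writing $B=\mathcal J(x+h_t)$ and using (H3), we get

$$\Big|\frac d{dt}\langle\mathcal R(x),F(x+h_t)\rangle\Big|=\big|\langle B^+\mathcal R(x),\,B^TBM^{-1}h_t\rangle\big|\le(\eta+o(1))\|h_t\|^2.$$

Integration over $[0,\infty)$ gives

$$2\,|\langle\mathcal R(x),F(x+h_0)-F(x)\rangle|\le(\eta+o(1))\|Ah_0\|^2.$$

Since $\|F(x+h_0)-F(x)\|=(1+o(1))\|Ah_0\|$, estimate (2.3) follows. □

**Lemma 2.3.** *Let $\rho'<\rho$. Suppose that for every $N$ some minimal $N$–chain from $a$ to $b$ lies in the open ball $U(x_0,\rho')$. Then there is a number $d\ge\|F(b)-F(a)\|$ such that*

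$$\|F(b)\|^2\ge\|F(a)\|^2-2\|\mathcal T(a)\|\,d+(1-\eta)\,d^2.\tag{2.4}$$

*If in addition $a$ is stationary and $F(b)=F(a)$, then $a$ and $b$ lie in the same component of $\{x\in\overline U(x_0,\rho'):F(x)=F(a)\}$.*

*Proof.* For such a chain, put

$$\Delta_k=F(y_{k+1})-F(y_k),\qquad\ell_k=\|\Phi(y_{k+1})-\Phi(y_k)\|.$$

Comparison with equally spaced points of the segment $[a,b]$ shows that $\mathcal E$ is bounded in $N$. By (2.1) and the Cauchy–Schwarz inequality,

$$\|y_k-y_j\|\le C\sqrt{|k-j|/N},\tag{2.5}$$

with $C$ independent of $N$.

*Step 1: the optimality condition.* For $0<k<N$, differentiating $\mathcal E$ with respect to $y_k$ gives

$$\mathcal J(y_k)^T(\Delta_k-\Delta_{k-1})+Q(y_{k+1}-2y_k+y_{k-1})=0.$$

Pairing with vectors of $\ker Q$ shows that $\Delta_k-\Delta_{k-1}$ is orthogonal to the range of $\mathcal J(y_k)$. So both terms vanish, and

$$\mathcal J(y_k)^T(\Delta_k-\Delta_{k-1})=0.\tag{2.6}$$

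The points $Qy_k$ are then equally spaced, so that

$$N^2\ell_k^2=N^2\|\Delta_k\|^2+\|Q(b-a)\|^2\qquad(0\le k<N).\tag{2.7}$$

*Step 2: convexity along the chain.* Fix $\eta'\in(\eta,1)$. By (2.5), Lemma 2.2 applies to consecutive vertices when $N$ is large. With $g_k=\|F(y_k)\|^2$ and $s_k=\langle\mathcal T(y_k),\Delta_k\rangle$, it yields

$$\begin{aligned}g_{k+1}-g_k&\ge2s_k+(1-\eta')\|\Delta_k\|^2,\\ g_k-g_{k+1}&\ge-2\langle\mathcal T(y_{k+1}),\Delta_k\rangle+(1-\eta')\|\Delta_k\|^2.\end{aligned}$$

For $k\le N-2$, the last scalar product equals $s_{k+1}$, by (2.6). Adding the two inequalities gives $s_{k+1}\ge s_k+(1-\eta')\|\Delta_k\|^2$. Summing the first one from $k=j$ to $N-1$, we obtain

$$g_N-g_j\ge2(N-j)s_j+(1-\eta')\sum_{k=j}^{N-1}\big(2(N-k)-1\big)\|\Delta_k\|^2.\tag{2.8}$$

*Step 3: the spacing is asymptotically uniform.* Let $L=\sum_k\ell_k$. By (2.1), (2.5) and the uniform continuity of $\Phi'$, the image under $\Phi$ of the polygon $y_0\cdots y_N$ has length at most $(1+o(1))L$ as $N\to\infty$. Cutting this image into $N$ arcs of equal length gives a competing chain. Hence $\mathcal E\le(1+o(1))L^2$, and

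$$\frac1N\sum_k(N\ell_k-L)^2=\mathcal E-L^2\longrightarrow0.$$

Pass to a subsequence along which $L$ converges. By (2.7), there is $d\ge0$, independent of $\eta'$, with

$$\sigma_N:=\frac1N\sum_k\big|N^2\|\Delta_k\|^2-d^2\big|\longrightarrow0.$$

Moreover, $d^2=\lim N\sum_k\|\Delta_k\|^2\ge\|F(b)-F(a)\|^2$.

*Step 4: passage to the limit.* There is an index $0\le j\le N\sqrt{\sigma_N}$ with $\big|N^2\|\Delta_j\|^2-d^2\big|\le\sqrt{\sigma_N}$. For this index, $y_j\to a$ by (2.5). Therefore $g_j\to\|F(a)\|^2$ and

$$\liminf\,(N-j)s_j\ge-\|\mathcal T(a)\|\,d.$$

The weights in (2.8) are at most $2N$ and add up to $(N-j)^2$, so the weighted sum tends to $d^2$. Letting $N\to\infty$ and then $\eta'\downarrow\eta$, we obtain (2.4).

Finally, let $\mathcal T(a)=0$ and $F(b)=F(a)$. Then (2.8) with $j=0$ forces every $\Delta_k$ to vanish. So $a$ and $b$ are joined by chains of arbitrarily small mesh within the compact set named in the lemma, and they lie in one component of it. □

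We now give the main result.

**Theorem 2.4.** *Assume (H1)–(H4) and*

$$(\gamma+\gamma_0)\,\rho\le1.\tag{2.9}$$

*Then, for all $x,y\in\overline U$,*

$$\|F(x)\|^2-\|F(y)\|^2\le\frac{\|\mathcal T(x)\|^2}{1-\eta}.\tag{2.10}$$

*Every stationary point $x^\star\in\overline U$ solves (1.1), and for all $y\in\overline U$,*

$$\|F(y)\|^2\ge\|F(x^\star)\|^2+(1-\eta)\|F(y)-F(x^\star)\|^2.\tag{2.11}$$

*The stationary points in $U(x_0,\rho)$, if there are any, form a single level set of $F$ in that ball. This set is a connected $C^1$ manifold of dimension $l-r$.*

*Proof.* Let $a,b\in U(x_0,\rho')$ with $\rho'<\rho$, and take a minimal chain from $a$ to $b$. For $0<k<N$, set

$$w=y_{k+1}-2y_k+y_{k-1},\qquad S=\|y_{k+1}-y_k\|^2+\|y_{k-1}-y_k\|^2.$$

The point $y_k+w/2$ is the midpoint of the two neighbours of $y_k$. So $w$ is a feasible direction at $y_k$, even if $y_k$ lies on the boundary. Minimality gives

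$$\big\langle\Phi(y_{k+1})-2\Phi(y_k)+\Phi(y_{k-1}),\,\Phi'(y_k)w\big\rangle\le0.$$

By (H4), the first factor differs from $\Phi'(y_k)w$ by at most $\gamma S/2$. Hence $\|\Phi'(y_k)w\|\le\gamma S/2$. Using (2.1) and (2.9), we get

$$\|w\|\le\frac{\gamma S}{2(1-\gamma_0\rho)}\le\frac S{2\rho}.$$

It follows that

$$\|y_{k+1}\|^2-2\|y_k\|^2+\|y_{k-1}\|^2=2\langle y_k,w\rangle+S\ge0.$$

The sequence $\|y_k\|^2$ is therefore convex, and $\|y_k\|\le\max\{\|a\|,\|b\|\}<\rho'$.

By Lemma 2.3, (2.4) holds for all $a,b$ in the open ball. Since (2.4) itself bounds $d$, it extends to $a,b\in\overline U$ by continuity. Minimizing its right side over $d$ gives (2.10). Taking $a=x^\star$ gives (2.11).

Applying (2.11) in both orders shows that $F$ has the same value at any two stationary points. Conversely, an interior point where $F$ takes this value is a minimizer, and so is stationary. This level set is a manifold of dimension $l-r$ by the rank theorem, and it is connected by Lemma 2.3. □

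Condition (H4) served only to keep the chains away from the boundary. The center–Lipschitz condition does this as well, on a slightly smaller ball.

**Theorem 2.5.** *Assume (H1)–(H3) and $\omega=\gamma_0\rho<1$. Put*

$$\rho_0=\frac{1-\omega^2}{1+\omega^2}\,\rho\ \ge\ (1-2\omega^2)\rho.$$

*Then (2.10) and (2.11) hold for all $x,y\in\overline U(x_0,\rho_0)$ and all stationary $x^\star\in\overline U(x_0,\rho_0)$.*

*Proof.* Let $\|a\|,\|b\|\le t<\rho_0$, and choose $\rho'$ with $t(1+\omega^2)/(1-\omega^2)<\rho'<\rho$. Write $\Phi(x)=Ax+E(x)$ with $A=\Phi'(x_0)$. Then $E$ is $\omega$–Lipschitz.

For the equally spaced chain on $[a,b]$, the vectors $N(\Phi(y_{k+1})-\Phi(y_k))$ have mean $\Phi(b)-\Phi(a)$ and lie within $\omega\|b-a\|$ of $A(b-a)$. Their variance is therefore at most $\omega^2\|b-a\|^2$. So a minimal chain satisfies

$$\mathcal E\le\|\Phi(b)-\Phi(a)\|^2+\omega^2\|b-a\|^2.$$

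Let $y=y_k$ be a vertex of a minimal chain, with $s=k/N\in(0,1)$, and put $Z=\Phi(y)-(1-s)\Phi(a)-s\Phi(b)$. The Cauchy–Schwarz inequality gives

$$\mathcal E\ge\frac{\|\Phi(y)-\Phi(a)\|^2}{s}+\frac{\|\Phi(b)-\Phi(y)\|^2}{1-s}=\|\Phi(b)-\Phi(a)\|^2+\frac{\|Z\|^2}{s(1-s)}.$$

Thus $\|Z\|\le\omega\lambda$, where $\lambda=\sqrt{s(1-s)}\,\|b-a\|$.

Put $c=(1-s)a+sb$ and $w=y-c$. For every point $x$,

$$(1-s)\|x-a\|^2+s\|x-b\|^2=\|x-c\|^2+\lambda^2.\tag{2.12}$$

We have $Z=Aw+(1-s)(E(y)-E(a))+s(E(y)-E(b))$. Using (2.12) with $x=y$, we get

$$\|w\|\le\|Aw\|\le\omega\lambda+\omega\sqrt{\|w\|^2+\lambda^2}.$$

This implies $\|w\|\le2\omega\lambda/(1-\omega^2)$. Identity (2.12) with $x=0$ gives $\|c\|^2+\lambda^2\le t^2$. Consequently,

$$\|y\|\le\|c\|+\frac{2\omega}{1-\omega^2}\lambda\le\frac{1+\omega^2}{1-\omega^2}\,t<\rho'.$$

Lemma 2.3 applies, and (2.10), (2.11) follow as in Theorem 2.4. □

For example, if (H1)–(H3) hold with $\rho=1/(2\gamma_0)$, then $\rho_0=0.3/\gamma_0$, however close $\eta$ is to $1$.

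When the Jacobian is injective, uniqueness up to the boundary needs no Lipschitz condition. Applying (H3) only to a pair of stationary points leads to a radius of order $(1-\eta)/\gamma_0$. We gain a square root by applying it along the whole segment between them.

**Theorem 2.6.** *Assume (H1)–(H3), $r=l$, and*

$$\eta^2+3\gamma_0^2\rho^2<1.\tag{2.13}$$

*Then $\overline U$ contains at most one stationary point.*

*Proof.* Suppose that $a\ne b$ are stationary. Put $A=\mathcal J(x_0)$, $B_s=\mathcal J(a+s(b-a))$, $P_s=I-B_sB_s^+$, and

$$v=\frac{b-a}{\|b-a\|},\qquad z=\frac{F(b)-F(a)}{\|b-a\|}=\int_0^1B_sv\,ds.$$

Since $F(b)-F(a)=\mathcal R(b)-\mathcal R(a)$, condition (H3) gives

$$\|B_s^+z\|\le\eta(1-s)+\eta s=\eta.$$

Let $p=(A^+)^Tv$ and $q_s=B_s^Tp$. Then $\|p\|\le1$ and $A^Tp=v$. Hence $\|q_s-v\|\le\omega$, that is,

$$\|q_s\|^2\le2\langle q_s,v\rangle-1+\omega^2.$$

Also, $\|P_sp\|=\|P_s(A-B_s)A^+p\|\le\omega$ and $\|P_sz\|\le\|z-B_sv\|$. Therefore

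$$\begin{aligned}\langle p,z\rangle&=\langle q_s,B_s^+z\rangle+\langle P_sp,P_sz\rangle\\&\le\tfrac12\big(\|q_s\|^2+\eta^2\big)+\omega\|z-B_sv\|\\&\le\langle q_s,v\rangle+\tfrac12(\eta^2+\omega^2-1)+\omega\|z-B_sv\|.\end{aligned}$$

We integrate over $s\in[0,1]$. The integral of $\langle q_s,v\rangle$ is $\langle p,z\rangle$. Since $z$ is the mean of $B_sv$,

$$\int_0^1\|z-B_sv\|^2ds\le\int_0^1\|Av-B_sv\|^2ds\le\omega^2.$$

We obtain $0\le\eta^2+3\omega^2-1$, contradicting (2.13). □

The next statement is proved by Examples 3.1, 3.5 and 3.6, respectively.

**Proposition 2.7.** *Let $0<\gamma_0\le\gamma$ and $0<\eta<1$.*

*(i) If $(\gamma+\gamma_0)\rho>1$, there is a map satisfying (H1)–(H4) for which (GNM) converges in $U(x_0,\rho)$ to a stationary point $x^\star$ with $F(x^\star)\ne0$, while $F$ has a zero nearer to $x_0$ than $x^\star$.*

*(ii) If $\omega=\gamma_0\rho<1$, Theorem 2.5 becomes false when $\rho_0$ is replaced by $(1-\omega^2/8)\rho$.*

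*(iii) There is an absolute constant $C$ such that, whenever*

$$\rho\ge C\max\{1/\gamma,\ \sqrt{1-\eta}/\gamma_0\},$$

*some map satisfying (H1)–(H4), with everywhere injective Jacobian, has two stationary points in $U(x_0,\rho)$.*

**Remark 2.8.** For $r=l$, the map $F$ is injective by (2.1). So Theorems 2.4 and 2.6 give uniqueness whenever

$$\rho<\max\Big\{\frac1{\gamma+\gamma_0},\ \frac{\sqrt{1-\eta^2}}{\sqrt3\,\gamma_0}\Big\}.$$

With Proposition 2.7(iii), this proves claim (c) of the Introduction. The case $\eta=0$ is included, since Example 3.6 covers it. Theorem 2.6 asserts only uniqueness. Under (2.13) alone, we have proved minimality only on the smaller ball of Theorem 2.5.

## 3. Special Cases and Applications

Since $\mathcal J^+(y)\mathcal R(y)=0$, condition (H3) holds whenever

$$\sup_{\overline U}\|\mathcal J^+\|\cdot\operatorname{Lip}(\mathcal R)\le\eta.\tag{3.1}$$

**Example 3.1** *(the radius (2.9) is exact).* Let $(\gamma+\gamma_0)\rho>1$. Multiplying $\gamma$ and $\gamma_0$ by a suitable common factor less than $1$, we find $g<\gamma$ and $g_0<\gamma_0$ with

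$$0<g_0\le g,\qquad g_0\rho<1<(g+g_0)\rho.$$

The function $\varphi(s)=s-g_0s^2/2$ is increasing on $[-\rho,\rho]$, and $\mu=\varphi'(\rho)/(g\rho)<1$.

Choose a smooth, compactly supported $\psi$ with $|\psi''|\le1$ and $\psi(1)>\mu/2$, which vanishes on $(-\infty,t_0]$ for some $t_0\in(0,1)$. This is possible because we may take $\psi''=1$ on most of $(0,1)$. Choose also a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ for $s\le\rho/4$ and $1$ for $s\ge\rho/2$. On the disc $\overline U(0,\rho)\subset\mathbb R^2$, define

$$u(s,t)=\varphi(s)+g\tau^2\,\vartheta(s)\,\psi(t/\tau).$$

As $\tau\to0$, the Hessian of $u$ is $\operatorname{diag}(-g_0,\,g\vartheta\psi'')+O(\tau)$. Its gradient is $(\varphi'(s),0)+O(\tau)$, with no error term for $s\le\rho/4$. Moreover,

$$u\big(\sqrt{\rho^2-\tau^2},\tau\big)=\varphi(\rho)+g\tau^2\big(\psi(1)-\mu/2\big)+O(\tau^4).$$

Fix $\tau$ so small that this value exceeds $\varphi(\rho)$, that $\nabla u$ does not vanish, and that the Lipschitz and center–Lipschitz constants of $\nabla u$ are less than $\gamma$ and $\gamma_0$.

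There is $s_1\in(0,\sqrt{\rho^2-\tau^2})$ with $u(s_1,\tau)=\varphi(\rho)$. Choose $s^\star$ with

$$\max\Big\{\sqrt{s_1^2+\tau^2},\ \sqrt{\rho^2-t_0^2\tau^2}\Big\}<s^\star<\rho,$$

and put $\beta=\varphi(s^\star)$. Then $u(\bar x)=\beta$ at some point $\bar x=(\bar s,\tau)$ with $0<\bar s<s_1$, and $\|\bar x\|<s^\star$. On the chord $t=t_0\tau$ we have

$$u\le c:=\varphi\Big(\sqrt{\rho^2-t_0^2\tau^2}\Big)<\beta.$$

So this chord separates the level set $u=\beta$.

Take a smooth $\phi$ with $\phi=1$ near $(-\infty,c]$ and $\phi(\beta)=0$. Let $\chi=1$ below the chord and $\chi=\phi(u)$ above it. Then $\chi$ is smooth on the disc, and $\nabla\chi=\chi_1\nabla u$ with $\chi_1$ smooth. Define

$$F=(u-\beta,\ \varepsilon\chi).\tag{3.2}$$

Its Jacobian $(1,\varepsilon\chi_1)^T\nabla u^T$ has rank one. We have $\|\mathcal J^+(0)\|=1$, $\|\mathcal J^+\|\le1/\min\|\nabla u\|$, and

$$\mathcal R=\varepsilon\,\frac{\chi-\chi_1(u-\beta)}{1+\varepsilon^2\chi_1^2}\,(-\varepsilon\chi_1,\ 1).$$

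Thus $\operatorname{Lip}(\mathcal R)=O(\varepsilon)$. By (3.1), conditions (H1)–(H4) hold for small $\varepsilon>0$.

Near the axis $t=0$ we have $F=(\varphi(s)-\beta,\varepsilon)$. So (GNM) started at $0$ is Newton's method for the increasing concave function $\varphi-\beta$. It converges monotonically to $x^\star=(s^\star,0)$, where $F(x^\star)=(0,\varepsilon)$. However, $F(\bar x)=0$ and $\|\bar x\|<\|x^\star\|$.

**Application 3.2** *(Häußler's theorem).* Assume (H1), (H3), (H4), and

$$\|\mathcal J^+(x_0)F(x_0)\|\le\beta,\qquad\gamma\beta\le\tfrac12(1-\eta)^2,\qquad v^\star:=\frac{1-\eta-\sqrt{(1-\eta)^2-2\gamma\beta}}{\gamma}\le\rho.$$

Häußler's theorem ([8]; see also [1, Theorem 2.5]) states that (GNM) remains in $\overline U(x_0,v^\star)$ and converges to a stationary point $x^\star$. We have $2\gamma v^\star\le1$ as soon as

$$\eta\ge\tfrac12\qquad\text{or}\qquad\gamma\beta\le\tfrac38-\tfrac\eta2.\tag{3.3}$$

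Under (3.3), Theorem 2.4 shows that $x^\star$ minimizes $\|F\|$ over $\overline U(x_0,v^\star)$. Estimate (2.10) becomes the stopping criterion

$$\|F(x_n)\|^2-\min_{\overline U(x_0,v^\star)}\|F\|^2\le\frac{\|\mathcal J(x_n)(x_{n+1}-x_n)\|^2}{1-\eta}.$$

The number $3/8$ in (3.3) cannot be increased. To see this, repeat Example 3.1 with $g=g_0=1$, $\vartheta\equiv1$ and $\rho\in(1/2,1)$. The Hessian of $u$ now has norm $1$, so we may take $\gamma=1+O(\varepsilon)$ and $\eta=O(\varepsilon)$. Then $v^\star\to s^\star$ as $\varepsilon\to0$. For small $\varepsilon$, Häußler's hypotheses hold, $\gamma\beta+\eta/2<\varphi(\rho)$, and $U(0,v^\star)$ contains the zero $\bar x$ that (GNM) misses. Finally, $\varphi(\rho)\downarrow3/8$ as $\rho\downarrow1/2$.

**Application 3.3** *(surjective Jacobians).* Let $r=m$, and assume (H1), (H2), (H4) and (2.9). Then $\mathcal R=0$, and (2.6) with $N=2$ shows that $F(U(x_0,\rho))$ contains the midpoint of any two of its points. Hence the compact set $F(\overline U)$ is convex. This is Polyak's principle [12], with the radius $1/(2\gamma)$ enlarged to $1/(\gamma+\gamma_0)$.

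This radius is also exact. With $u$ as in Example 3.1, the image of the disc under $(s,t)\mapsto(u(s,t),t)$ contains $(\beta,0)$ and $(\beta,\tau)$, but not $(\beta,t_0\tau)$.

**Example 3.4** *(the factor $1-\eta$).* Let $F(x)=(\cos x-b,\ \sin x)$ on $[-\rho,\rho]$, with $0<b<1$ and $\rho\le1/2$. Here $\gamma=\gamma_0=1$, and

$$|\mathcal J^+(y)\mathcal R(x)|=(1-b\cos x)\,|\sin(x-y)|.$$

So (H3) holds with $\eta=1-b\cos\rho$. The point $0$ is stationary, and

$$\|F(y)\|^2=\|F(0)\|^2+b\,\|F(y)-F(0)\|^2.$$

Letting $\rho\to0$ with $\eta$ fixed shows that the factor $1-\eta$ in (2.11) is best possible.

**Example 3.5** *(the boundary layer).* A rescaling of $x$ preserves $\eta$, $\gamma\rho$ and $\gamma_0\rho$. We may therefore take $\rho=1$ and $\gamma_0=\omega<1$. For $0<g_0<\omega$ and $\tau>0$, let

$$u(s,t)=s\Big(1+g_0\big(\sqrt{t^2+\tau^2}-\tau\big)\Big).$$

Then $\|\nabla u(x)-(1,0)\|\le g_0\|x\|$, and $u\le1$ on the diameter $t=0$. Consider the points

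$$x_\pm=\Big(1-\frac{\omega^2}8\Big)\Big(\sqrt{1-\frac{\omega^2}4},\ \pm\frac\omega2\Big).$$

As $g_0\to\omega$ and $\tau\to0$, the common value $u(x_\pm)$ tends to a limit that is at least

$$\Big(1-\frac{\omega^2}8\Big)\Big(1-\frac{\omega^2}7\Big)\Big(1+\frac{7\omega^2}{16}\Big)\ge\Big(1-\frac{15\omega^2}{56}\Big)\Big(1+\frac{7\omega^2}{16}\Big)>1.$$

Fix $g_0$ and $\tau$ with $\beta:=u(x_\pm)>1$. Define $F$ by (3.2), using the chord $t=0$ and $c=1$. For small $\varepsilon$, conditions (H1)–(H3) hold as before. The point $x_-$ is stationary with $F(x_-)=(0,\varepsilon)$, whereas $F(x_+)=0$.

**Example 3.6** *(injective Jacobians).* We identify $\mathbb R^2$ with $\mathbb C$. The construction rests on the familiar fact that a sense–preserving harmonic map need not be univalent; see [5] for related univalence criteria.

Fix an even, smooth, compactly supported function $b\ge0$ that vanishes on $[-2,2]$ but not identically. For $\operatorname{Im}z>0$, put

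$$p(z)=\frac1{\pi i}\int_{\mathbb R}\frac{b(t)}{t-z}\,dt.$$

Then $p$ and $p'$ are bounded, $\operatorname{Re}p\ge0$, and $p(-\bar z)=\overline{p(z)}$. The function $p$ continues analytically across $(-2,2)$, where $p=i\theta$ with $\theta$ real, odd and not identically zero. The constants $c,C_1,C_2,\delta_0$ below depend only on $b$.

For small $\delta>0$, let $R=C_1/\delta>1$, and let $f$ be a primitive of $e^{\delta p}$. We work on the disc $\overline U(iR,R)$, where $|f'|\ge1$. Its interior contains $z_\pm=\pm1+i/R$. By symmetry, the number

$$\kappa=\frac{f(z_+)-f(z_-)}2=\frac12\int_{-1}^1\cos(\delta\theta(t))\,dt+O(\delta/R)$$

is real. The main term is $1-\frac{\delta^2}4\int_{-1}^1\theta^2+O(\delta^4)$, and the error is $O(\delta^2/C_1)$. So, for $C_1$ large, there are $c,\delta_0>0$ such that

$$0<\kappa\le1-c\delta^2\qquad(0<\delta\le\delta_0).$$

Choose the constant of integration so that $f(z_+)=\kappa\bar z_+$. Then also $f(z_-)=\kappa\bar z_-$. Let $g$ be a primitive of $-\kappa zf'(z)$, and for large $T>0$ define

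$$F(z)=\big(f(z),\ T+g(z)/T\big)\in\mathbb C^2.$$

The Jacobian is injective, with $\|\mathcal J^+\|\le1$, and we take $\beta_0=1$. As $T\to\infty$, we have in $C^1$ on the closed disc

$$\mathcal J^+F=\frac{\overline{f'}f+\overline{g'}\,(1+g/T^2)}{|f'|^2+|g'|^2/T^2}\longrightarrow\frac{f-\kappa\bar z}{f'},\qquad\mathcal R-(0,T)\longrightarrow(\kappa\bar z,0).$$

The zeros $z_\pm$ of $f-\kappa\bar z$ are nondegenerate, since its Jacobian determinant is $|f'|^2-\kappa^2>0$. Hence $F$ has two stationary points for large $T$. By (3.1), it satisfies (H3) with constant $\kappa+o(1)$.

We have $|f''|=O(\delta)$ and $|f'-1|=O(\delta)$. The Schwarz lemma then gives

$$|f'(z)-f'(iR)|\le O(\delta/R)\,|z-iR|.$$

Thus, for large $T$, conditions (H4) and (H2) hold with constants $C_2/R$ and $C_2\delta/R$, respectively.

Given $\eta$, take $\delta=\sqrt{2(1-\eta)/c}$. If $\delta\le\delta_0$, then $\kappa<\eta$. After rescaling, we obtain the required map whenever $\gamma\rho\ge C_2$ and $\gamma_0\rho\ge C_2\delta$.

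If $\delta>\delta_0$, then $1-\eta$ is bounded below by an absolute constant. In this case we rescale $F(z)=e^z-1$ on $\overline U(0,7)$. This map has $\mathcal R=0$, fixed Lipschitz constants, and zeros at $0$ and $2\pi i$. Proposition 2.7(iii) follows in both cases.
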